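\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\begin{document}

\begin{flushleft}
{\Large\bf Accuracy of Gaussian Confidence Levels\\[2mm] in Asymmetry Measurements}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{flushleft}

\begin{center}{\bf Abstract}\end{center}
\noindent
The probability $\omega$ that the asymmetry $\xi=(p-n)/(p+n)$ of two Poisson counts lies within $k$ standard deviations of the physical asymmetry $C$ is studied at large expected number of events $\lambda$. The Wald and Wilson intervals are treated as well. The deviation of $\omega$ from its Gaussian value is described for every fixed $C$ with $|C|<1$. For rational $C$ it contains a periodic term of order $\lambda^{-1/2}$. For every irrational $C$ the deviation multiplied by $\lambda$ is unbounded but has a limit distribution as $\lambda$ varies. This distribution has tails of the Cauchy order, with an explicit coefficient. The errors made at the two ends of the interval are asymptotically independent unless $C$ is a quadratic irrational. For quadratic irrationals they stay coupled, and the tail coefficient is strictly smaller.

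\section{Introduction}

An asymmetry measured in a counting experiment is published with an error bar, which is normally read as a Gaussian one. Since counts are integers, this reading is only approximate. Let us consider the simplest example. Let $p$ and $n$ be independent Poisson variables with means $x$ and $y$, and put
\[
N=p+n,\qquad \lambda=x+y,\qquad \xi=\frac{p-n}{p+n},\qquad C=\frac{x-y}{x+y}.
\]
Conditioning on $N>0$, Manayenkov \cite{Man} found that $\langle\xi\rangle=C$ and
\begin{equation}
\delta\xi^2=(1-C^2)\langle 1/N\rangle=(1-C^2)\bigl[\lambda^{-1}+\lambda^{-2}+O(\lambda^{-3})\bigr].
\label{var}
\end{equation}
His histograms of $\xi$ are very irregular. Nevertheless, his Table~1 shows that the probability of $|\xi-C|<k\,\delta\xi$ soon comes close to $\omega_0=2\Phi(k)-1$. Here $\Phi$ is the standard normal distribution function, and $\varphi$ will be its density.

We ask what law governs the remaining difference as statistics is accumulated at a fixed physical asymmetry. We fix $k>0$ and $|C|<1$, and let $\omega(\lambda)$ be the probability of one of the events
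\begin{equation}
\begin{array}{ll}
\mbox{(a)}& |\xi-C|\le k\,\delta\xi,\\[1mm]
\mbox{(b)}& |\xi-C|\le k\sqrt{(1-C^2)/N},\\[1mm]
\mbox{(c)}& |\xi-C|\le k\sqrt{(1-\xi^2)/N}.
\end{array}
\label{events}
\end{equation}
Case (a) is that of \cite{Man}. In cases (b) and (c), $\omega$ is the coverage of the Wilson interval and of the usual (Wald) error bar.

For smooth distributions one would expect $\omega-\omega_0\approx b/\lambda$ with a constant $b$. If $N$ were fixed, discreteness would add a much larger sawtooth of order $N^{-1/2}$ \cite{Ess,BCD}. Cousins, Hymes and Tucker \cite{CHT} showed numerically that the fluctuations of $N$ smooth this sawtooth in part. To describe what is left, we put $\sigma^2=(1-C^2)/4$ and
\begin{equation}
E(\lambda)=\frac{\sigma}{\varphi(k)}\bigl[\lambda(\omega-\omega_0)-b\bigr],
\label{E}
\end{equation}
with $b$ given by (\ref{b}) below. The following statements will be proved for each of the events (\ref{events}).

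\medskip\noindent
{\bf I.} If $C$ is rational, then $\omega-\omega_0=\lambda^{-1/2}Q(\sqrt\lambda)+O(\lambda^{-1})$, where $Q$ is a nonzero periodic function; see (\ref{rational}).

\medskip\noindent
{\bf II.} Let $C$ be any irrational number and let $\lambda$ be uniform on $[1,\lambda_0]$. As $\lambda_0\to\infty$, $E(\lambda)$ converges in distribution to $Z_++Z_-$. The two terms come from the two ends of the interval, and they are values of the function (\ref{Z}) at two random lattices. They are independent if $C$ is not a quadratic irrational. For such $C$, the limit law in case (a) depends neither on $C$ nor on $k$.

\medskip\noindent
{\bf III.} If $C$ is irrational and not quadratic, then
\begin{equation}
\lim_{R\to\infty}R\,\Prob(|Z_++Z_-|>R)=A=\frac{21\,\zeta(3)}{\pi^4\sqrt{2\pi}}=0.1033\ldots
\label{A}
\end{equation}
If $C$ is a quadratic irrational, the limit is a positive constant $A_\Delta<A$, given by (\ref{AD}). It depends only on an integer $\Delta$ attached to $C$.

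\medskip
The closest earlier result is due to G\"otze and van Zwet \cite{GZ}. They studied $(p-n)/\sqrt{p+n}$ at $C=0$, with a binomial total, and found a periodic term of order $\lambda^{-1/2}$. Statement I is of the same kind and is included for completeness. For sums of lattice means with an irrational ratio of sample sizes, Decrouez and Hall \cite{DH} obtained upper bounds on the discontinuous term. Dolgopyat and Fernando \cite{DF} found a limit law for the error of the Edgeworth expansion of a discrete sum when the parameters of the distribution are chosen at random. That line of work goes back to Kesten's Cauchy law \cite{Kes}. Statements II and III concern each individual value of the parameter, with no Diophantine condition, and to our knowledge they are new.

Our main tool is Ratner's theorem \cite{Rat}. Its use on the space of affine lattices for sequences containing $\sqrt N$ is an idea of Elkies and McMullen \cite{EM}. The comparison of two horocycle orbits in the Appendix follows Bourgain, Sarnak and Ziegler \cite{BSZ}. They considered positive speeds, and found that an unequal rational ratio of speeds produces no coupling at an irrational point. The two ends of an error bar give the ratio $-1$, and this is where quadratic irrationals become exceptional.

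\section{Confidence level at large statistics}

We use the notation
\[
T=\sqrt\lambda,\quad \theta=\frac{1+C}2,\quad \kappa=k\sigma,\quad X=\frac{N-\lambda}{T},\quad \psi(t)=\frac12-\{t\},
\]
where $\{t\}$ is the fractional part, and we write $e(t)=e^{2\pi it}$. Given $N$, the count $p$ is binomial with parameter $\theta$. The probability of $|X|>\log T$, which includes $N=0$, is smaller than any power of $1/\lambda$. We discard this region.

With $v=p-\theta N$ we have $\xi-C=2v/N$. The three events are $|v|\le kN\delta\xi/2$, $|v|\le\kappa\sqrt N$ and $(1+k^2/N)v^2+k^2Cv\le\kappa^2N$. Using (\ref{var}) and solving the quadratic inequality, we write each of them as a pair of conditions $\eps p\le f_\eps(N)$, $\eps=\pm1$, where
\begin{equation}
f_\eps(N)=\eps(\theta N+c)+\kappa T\Bigl(\frac N\lambda\Bigr)^{\tau}+\frac{\kappa d}{T}+O\Bigl(\frac{1+|X|}{\lambda}\Bigr).
\label{f}
\end{equation}
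The constants are as follows.
\begin{center}
\begin{tabular}{cccc}
&$\tau$&$c$&$d$\\
(a)&$1$&$0$&$1/2$\\
(b)&$1/2$&$0$&$0$\\
(c)&$1/2$&$-k^2C/2$&$k^2(2C^2-1)/(2-2C^2)$
\end{tabular}
\end{center}
Strict inequalities in (\ref{events}) can be absorbed in the $O$-term, so they give the same results. Putting $a=\tau\kappa$ and $\beta=\kappa\tau(\tau-1)/2$, we get
\begin{equation}
\begin{aligned}
f_\eps(N)&=\ell_\eps(N)+\beta X^2/T+O\bigl((1+|X|^3)/\lambda\bigr),\\
\ell_\eps(N)&=\eps(\theta N+c)+\kappa T+aX+\kappa d/T .
\end{aligned}
\label{ell}
\end{equation}
The two conditions cannot fail together. Hence $\omega$ is $\sum_\eps\Prob(\eps p\le f_\eps(N))-1$, up to the discarded region.

Let us apply Esseen's expansion for lattice sums (\cite{Ess}; see \cite{BCD} for the binomial case). Uniformly in real $f$, with $z=(f-\eps\theta N)/(\sigma\sqrt N)$,
\begin{equation}
\Prob(\eps p\le f\,|\,N)=F(z)+\frac{\psi(f)}{\sigma\sqrt N}F'(z)+\frac{B_2(f)}{2\sigma^2N}F''(z)+O(N^{-3/2}).
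\label{esseen}
\end{equation}
Here $B_2(f)=\{f\}^2-\{f\}+1/6$ and
\[
F(z)=\Phi(z)+\varphi(z)\Bigl[\frac{\eps C\,H_2(z)}{6\sigma\sqrt N}-\frac{(1-6\sigma^2)H_3(z)}{24\sigma^2N}-\frac{C^2H_5(z)}{72\sigma^2N}\Bigr],
\]
with $H_2=z^2-1$, $H_3=z^3-3z$ and $H_5=z^5-10z^3+15z$.

At $f=f_\eps(N)$, up to $O((1+|X|^3)T^{-3})$,
\[
z=k+(2\tau-1)k\Bigl(\frac X{2T}-\frac{X^2}{8\lambda}\Bigr)+\frac{\eps c}{\sigma\sqrt N}+\frac{kd}\lambda .
\]
We expand $F(z)$ about $k$, sum over $\eps$, and use $\langle X\rangle=0$, $\langle X^2\rangle=1$. The terms odd in $\eps$ cancel. The smooth part of $\omega$ is then $\omega_0+b/\lambda+O(\lambda^{-3/2})$, where
\begin{equation}
\begin{aligned}
b=2\varphi(k)\Bigl[&kd-\frac{kc^2}{2\sigma^2}-(2\tau-1)\frac{k+k^3}{8}\\
&-\frac{1-6\sigma^2+4Cc}{24\sigma^2}H_3(k)-\frac{C^2}{72\sigma^2}H_5(k)\Bigr].
\end{aligned}
\label{b}
\end{equation}

For the other two terms of (\ref{esseen}) we use Stirling's formula, which gives the Poisson weight of $N$ as
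\[
T^{-1}\varphi(X)\bigl[1+H_3(X)/(6T)+O((1+X^6)/\lambda)\bigr].
\]
The result is
\begin{equation}
E(\lambda)=S_++S_-+\mathcal R+O(1/T),\qquad S_\eps=\sum_N\varphi(X)\,\psi(f_\eps(N)).
\label{ES}
\end{equation}
Here $\mathcal R$ is a sum of four terms $T^{-1}\sum_NP(X)\varphi(X)B(f_\eps(N))$, where $P$ is a fixed polynomial and $B$ is $\psi$ or $B_2$. Clearly $\mathcal R=O(1)$.

If $\theta$ is irrational, then $\mathcal R\to0$. Indeed, let us cut the sums into blocks of a fixed number of consecutive $N$. On a block the weight is nearly constant and $f_\eps(N)=t+\eps\theta N+o(1)$ for some $t$. The function $B$ has mean zero and bounded variation on a period. By Weyl's theorem its average over a long block is therefore small, uniformly in $t$.

Now let $\theta$ be rational with denominator $q$. We replace $f_\eps(N)$ by $\eps(\theta N+c)+\kappa T+aX$, which changes it by $O((1+X^2)/T)$. Within one residue class of $N$ modulo $q$, the new argument moves modulo 1 in steps $aq/T$. On a unit interval of $X$ the replacement thus carries $O(1+X^2)$ arguments across an integer, and changes the other values of $\psi$ by $O((1+X^2)/T)$. Hence $S_\eps$ changes by $O(1)$.

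Each residue class now gives a Riemann sum of a function of bounded variation. Since $\sum_{j=1}^q\psi(t+j/q)=\psi(qt)$, we obtain
\[
S_\eps=\frac Tq\,\Psi(q\kappa T+\eps qc,\;qa)+O(1),
\]
where, for $u\ne0$,
\begin{equation}
\Psi(t,u)=\int\varphi(X)\psi(t+uX)\,dX=\sum_{j\ge1}e^{-2\pi^2j^2u^2}\frac{\sin2\pi jt}{\pi j}.
\label{Psi}
\end{equation}
Substitution into (\ref{ES}) gives the final formula for rational asymmetries,
\begin{equation}
\omega-\omega_0=\frac{2\varphi(k)}{\pi\sigma q\sqrt\lambda}\sum_{j\ge1}\frac{e^{-2\pi^2j^2q^2a^2}}{j}\cos(2\pi jqc)\sin(2\pi jq\kappa\sqrt\lambda)+O\Bigl(\frac1\lambda\Bigr).
\label{rational}
\end{equation}
The cosines with $j=1$ and $j=2$ cannot both vanish, so statement I is proved.

For the values $C=0.5,\,0.75,\,0.9$ tabulated in \cite{Man}, the first exponential in (\ref{rational}) is at most $e^{-6\pi^2}<10^{-25}$. The periodic term is therefore invisible in that table.

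\section{Limit distribution for irrational asymmetry}

From now on $C$ is irrational. By an affine lattice we mean a set $\Lambda=L+w$, where $L\subset\R^2$ is a lattice of covolume 1. Its dual lattice is denoted by $L^*$. Let $V_s$ be the translation $(X,Y)\mapsto(X,Y+s)$, let $D(t)={\bf 1}_{t\ge0}-\Phi(t)$, and for $m=(m_1,m_2)$ let
\begin{equation}
I(m)=\int\varphi(X)\,e(m_1X+\beta m_2X^2)\,dX
=\frac{\exp\bigl[-2\pi^2m_1^2/(1-4\pi i\beta m_2)\bigr]}{\sqrt{1-4\pi i\beta m_2}} .
\label{I}
\end{equation}
We define
\begin{equation}
Z(\Lambda)=\sum_{(X,Y)\in\Lambda}\varphi(X)D(\beta X^2-Y)+\sum_{m\in L^*,\;m_2\ne0}\frac{e^{-2\pi^2m_2^2}I(m)}{2\pi im_2}\,e(-m\cdot w).
\label{Z}
\end{equation}
The functions $\varphi(X)D(\beta X^2-Y)$ and $e^{-2\pi^2m_2^2}I(m)$ decay at least exponentially. Hence $Z$ is continuous at every $\Lambda$ which has no point on the curve $Y=\beta X^2$ and no nonzero dual vector with $m_2=0$. This excludes only a set of Haar measure zero.

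Let us express $S_\eps$ through $Z$ by a splitting of Ewald's type. The Fourier transform of $D$ is $(1-e^{-2\pi^2u^2})/(2\pi iu)$. Therefore, for all real $t$,
\begin{equation}
\psi(t)=\sum_{p\in\Z}D\bigl(T(t-p)\bigr)+\sum_{j\ne0}\frac{e^{-2\pi^2j^2/T^2}}{2\pi ij}\,e(jt),
\label{ewald}
\end{equation}
since both sides are right-continuous and have the same Fourier coefficients. Consider the affine lattice
\[
\Lambda'_\eps=\Bigl\{(X,Y)=\Bigl(\frac{N-\lambda}T,\;T\bigl(\eps p-\ell_\eps(N)\bigr)\Bigr):\ (N,p)\in\Z^2\Bigr\}.
\]
We claim that for every real $\eta$
\begin{equation}
\sum_{N\in\Z}\varphi(X)\,\psi\Bigl(\ell_\eps(N)+\frac{\beta X^2+\eta}T\Bigr)=Z(V_{-\eta}\Lambda'_\eps).
\label{exact}
\end{equation}
The first sum in (\ref{ewald}) gives the first sum in (\ref{Z}) directly. To the second we apply Poisson summation in $N$, with dual index $l$. The phase $j\eps p-lN$ is an affine function of $(X,Y)$ with integer values on $\Lambda'_\eps$. It thus equals $m\cdot((X,Y)-w)$ modulo 1, where $m\in L^*$ and $m_2=j/T$, and each dual vector with $m_2\ne0$ occurs once. Integrating along $Y=\beta X^2+\eta$ with $dN=T\,dX$ gives the second sum in (\ref{Z}).

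For large $T$ the remainder in (\ref{ell}) is at most $\eta/T$ in modulus, with $\eta=T^{-1/2}$. The function $t+\psi(t)$ is nondecreasing and $\sum_N\varphi(X)=O(T)$. Hence (\ref{exact}) yields
\begin{equation}
Z(V_{\eta}\Lambda'_\eps)-O(\eta)\le S_\eps\le Z(V_{-\eta}\Lambda'_\eps)+O(\eta).
\label{sandwich}
\end{equation}

Next we follow the motion of $\Lambda'_\eps$ as the statistics grows. Put
\[
\begin{aligned}
h_T(X,Y)&=(X,\;Y+aTX),\qquad J(X,Y)=(-X,Y),\\
U_T(X,Y)&=(X-T/\tau,\;Y+aTX-\kappa T^2/2).
\end{aligned}
\]
Since $a=\tau\kappa$, the maps $U_T$ form a unipotent one-parameter group. It has linear part $h_T$ and commutes with $V_s$. Let
\[
\Lambda_\eps(0)=\bigl\{\bigl(\eps(p-\theta N-c)/a,\;-aN-\kappa d\bigr):\ (N,p)\in\Z^2\bigr\}.
\]
Direct substitution shows that the map $(X,Y)\mapsto(X+(Y+\kappa d)/(aT),\,Y)$, which tends to the identity, carries $\Lambda'_\eps$ to
\begin{equation}
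\Lambda_\eps(T)=V_{(\tau-1/2)\kappa T^2}\,U_T\,\Lambda_\eps(0).
\label{orbit}
\end{equation}
The linear parts of $\Lambda_+(T)$ and $\Lambda_-(T)$ are $h_TL_0$ and $h_TJL_0=Jh_{-T}L_0$, where
\[
L_0=\bigl\{\bigl((p-\theta N)/a,\;-aN\bigr):\ (N,p)\in\Z^2\bigr\}.
\]
Thus, up to a reflection, the two ends of the error bar run along the same horocycle in opposite directions. Note that the vertical axis corresponds to the direction $(N,p)=(1,\theta)$.

Suppose that $C$, and hence $\theta$, is quadratic. Then there is a traceless integer matrix $\gamma$ with coprime entries such that
\begin{equation}
\gamma\binom1\theta=\sqrt\Delta\binom1\theta,\qquad \gamma^2=\Delta\cdot{\bf 1}.
\label{gamma}
\end{equation}
Indeed, if $\alpha_2\theta^2+\alpha_1\theta+\alpha_0=0$ with integer coefficients, we take a suitable rational multiple of the matrix with rows $(\alpha_1,2\alpha_2)$ and $(-2\alpha_0,-\alpha_1)$. The integer $\Delta$ is positive and is not a square. For example, $\Delta=2$ for $C=\sqrt2-1$.

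We let $\gamma$ act on $L_0$ through the coordinates $(N,p)$. Then $\gamma/\sqrt\Delta$ is a reflection fixing the vertical axis, so it equals $h_{-r}J$ for some real $r$. Let $G=SL_2(\R)$, let $\Gamma$ be the stabilizer of $L_0$ in $G$, and let $\Gamma(\Delta)$ be the subgroup acting trivially on $L_0/\Delta L_0$.

It is proved in the Appendix that, for $\lambda$ uniform on $[1,\lambda_0]$ and $\lambda_0\to\infty$,
\begin{equation}
\bigl(\Lambda_+(T),\Lambda_-(T)\bigr)\ \Longrightarrow\ (L_++w_+,\;L_-+w_-)
\label{equi}
\end{equation}
in distribution. Each of $L_\pm$ has the Haar distribution. Given $L_\pm$, the shifts $w_\pm$ are independent and uniform on $\R^2/L_\pm$. If $C$ is not quadratic, $L_+$ and $L_-$ are independent. If $C$ is quadratic, then
\begin{equation}
L_+=gL_0,\qquad L_-=\Delta^{-1/2}h_r\,g\,\gamma L_0,
\label{hecke}
\end{equation}
where $g$ has the Haar distribution on $G/\Gamma(\Delta)$.

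The lattices in (\ref{sandwich}) differ from $\Lambda_\eps(T)$ by affine maps tending to the identity, so they have the same joint limit. By the continuous mapping theorem, the resulting upper and lower bounds for $S_++S_-$ converge to one and the same law. Remembering (\ref{ES}), we get
\begin{equation}
E(\lambda)\ \Longrightarrow\ Z_++Z_-,\qquad Z_\pm=Z(L_\pm+w_\pm).
\label{limit}
\end{equation}
The function $Z$ involves $C$ and $k$ only through $\beta$, which vanishes in case (a). This proves statement II.

\section{Probability of large errors}

Let us fix $L$ with no nonzero horizontal dual vector, and expand $Z(L+w)$ in a Fourier series in $w$. The first sum in (\ref{Z}) has coefficients $I(m)(1-e^{-2\pi^2m_2^2})/(2\pi im_2)$ and mean zero. The total coefficient of $e(-m\cdot w)$ is therefore $I(m)/(2\pi im_2)$. Collecting the multiples of each primitive vector $m\in L^*$ with $m_2>0$, we get an orthogonal decomposition $Z=\sum_mZ_m$ in $L^2(dw)$, where
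\begin{equation}
\begin{aligned}
Z_m&=\sum_{j\ne0}\frac{I(jm)}{2\pi ijm_2}\,e(-jm\cdot w)\\
&=\frac1{m_2}\int\varphi(X)\,\psi(-m\cdot w+m_1X+\beta m_2X^2)\,dX .
\end{aligned}
\label{Zm}
\end{equation}
Plancherel's theorem and (\ref{I}) give, with constants $c_1,c_2>0$,
\begin{equation}
\int\|Z_m\|^2dm_1\le\frac{c_1}{m_2^2},\qquad\quad \|Z_m\|\le\frac{e^{-c_2m_1^2}}{m_2}\quad(m_2\le1).
\label{norms}
\end{equation}
We also use Siegel's formula \cite{Sie}: for a Haar-random lattice, the mean of the sum of a nonnegative function over the primitive vectors is $6/\pi^2$ times the integral of that function.

Let $M\ge1$, $R>2M^2$, and consider the box
\[
B(M)=\{|m_1|\le M,\ 0<m_2\le M/R\}.
\]
Any two of its vectors have determinant less than 1 in modulus, so it contains at most one primitive vector of $L^*$. Let $Z'$ be the sum of $Z_m$ over any set of primitive vectors outside $B(M)$, chosen independently of $w$. Chebyshev's inequality in $w$, followed by Siegel's formula and (\ref{norms}), gives for any $\eta>0$
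\begin{equation}
\begin{aligned}
\Prob(|Z'|>\eta R)&\le\frac6{\pi^2}\int_{m_2>0,\;m\notin B(M)}\min\Bigl(1,\frac{\|Z_m\|^2}{\eta^2R^2}\Bigr)dm\\
&\le\frac{c_3}{R}\Bigl(\frac1{\eta^2M}+\frac{e^{-c_2M^2}}\eta\Bigr).
\end{aligned}
\label{rest}
\end{equation}
Here the first bound in (\ref{norms}) is used for $m_2>M/R$. The second is used for the rest, together with $\int_0^\infty\min(1,\alpha^2/s^2)\,ds=2\alpha$.

Let $Z^B$ be the term coming from the box, or zero if there is none. We put $m=(u,s/R)$ and note that $t=-m\cdot w$ is uniform modulo 1. Then
\[
R\,\Prob(|Z^B|>R)=\frac6{\pi^2}\int_{-M}^M\!du\int_0^M\!ds\;{\rm mes}\{t\in[0,1]:|m_2Z_m|>s\}.
\]
By (\ref{Zm}), $m_2Z_m\to\Psi(t,u)$ as $R\to\infty$ for $u\ne0$. The right side therefore tends to $(6/\pi^2)\int_{-M}^M\int_0^1|\Psi|\,dt\,du$. For small $\eta$, replacing the threshold $R$ by $(1\pm\eta)R$ divides this limit by $1\pm\eta$. We combine this with (\ref{rest}) and let $R\to\infty$, $M\to\infty$ and $\eta\to0$, in this order. The result is
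\begin{equation}
R\,\Prob(|Z_\pm|>R)\to A_0=\frac6{\pi^2}\int_{-\infty}^\infty\int_0^1|\Psi(t,u)|\,dt\,du .
\label{A0}
\end{equation}

The function $\Psi$ is odd in $t$. It is nonnegative for $0\le t\le1/2$, because there it solves the heat equation (with time $u^2/2$) with zero boundary values and nonnegative initial data. Integrating (\ref{Psi}) term by term, we find
\[
A_0=\frac{12}{\pi^4\sqrt{2\pi}}\sum_{j\ {\rm odd}}\frac1{j^3}=\frac{21\,\zeta(3)}{2\pi^4\sqrt{2\pi}} .
\]
If $Z_+$ and $Z_-$ are independent, both exceed $\eta R$ in modulus with probability $O(R^{-2})$. Their tail coefficients then add, and we obtain (\ref{A}) with $A=2A_0$.

Now let $C$ be quadratic. The entries of $\gamma$ are coprime, so $L_0$ has a basis $v_1,v_2$ with $\gamma L_0=\Z v_1+\Z\Delta v_2$. Let $v_1^*,v_2^*$ be the basis of $L_+^*$ dual to $gv_1,gv_2$. By (\ref{hecke}),
\begin{equation}
L_-^*=\Delta^{-1/2}\bigl\{(m_1-arm_2,\,m_2):\ m\in\Z\Delta v_1^*+\Z v_2^*\bigr\}.
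\label{dual}
\end{equation}
Hence the primitive vectors $m=\nu_1v_1^*+\nu_2v_2^*$ of $L_+^*$ correspond one to one to the primitive vectors
\begin{equation}
m'=\rho\,(m_1-arm_2,\,m_2),\qquad \rho=\frac{\sqrt\Delta}{\gcd(\nu_1,\Delta)},
\label{rho}
\end{equation}
of $L_-^*$. Small denominators $m_2$ thus occur at both ends of the interval simultaneously.

Let us multiply $g$ on the right by a uniform element of $\Gamma/\Gamma(\Delta)=SL_2(\Z/\Delta\Z)$. This preserves the law of $g$ and does not change $L_+$. It makes $(\nu_1,\nu_2)$ modulo $\Delta$ uniform among the pairs with $\gcd(\nu_1,\nu_2,\Delta)=1$. Siegel's formula therefore holds for functions of $(m,\rho)$, with an additional average $\langle\cdot\rangle_\rho$ over these pairs.

We repeat the derivation of (\ref{A0}), taking as the main term $Z_m+Z_{m'}$ with $m\in B(M)$. Here $Z_m$ is a term of $Z_+$ and $Z_{m'}$ is a term of $Z_-$. We have $\Delta^{-1/2}\le\rho\le\Delta^{1/2}$. So for large $R$ all the remaining vectors $m'$ lie outside $B(M/(2\sqrt\Delta))$, and (\ref{rest}) applies to both remainders. The phases $t=-m\cdot w_+$ and $t'=-m'\cdot w_-$ are independent and uniform, and
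\[
m_2(Z_m+Z_{m'})\to\Psi(t,u)+\rho^{-1}\Psi(t',\rho u).
\]
We conclude that $R\,\Prob(|Z_++Z_-|>R)$ tends to
\begin{equation}
A_\Delta=\frac6{\pi^2}\Bigl\langle\int_{-\infty}^\infty\!\int_0^1\!\!\int_0^1\bigl|\Psi(t,u)+\rho^{-1}\Psi(t',\rho u)\bigr|\,dt\,dt'\,du\Bigr\rangle_\rho>0 .
\label{AD}
\end{equation}
The same calculation for $Z_-$ alone gives $A_0\langle\rho^{-2}\rangle_\rho$. Comparison with (\ref{A0}) shows that $\langle\rho^{-2}\rangle_\rho=1$. The two terms in (\ref{AD}) have opposite signs on a set of positive measure, so the triangle inequality is strict:
\begin{equation}
A_\Delta<A_0\bigl(1+\langle\rho^{-2}\rangle_\rho\bigr)=A .
\label{strict}
\end{equation}
This completes the proof of statement III. In particular, $Z_+$ and $Z_-$ are dependent for every quadratic irrational $C$.

\section{Conclusions}

We have described the error of the Gaussian confidence level of a counting asymmetry for every fixed $C$ with $|C|<1$. There are three cases: rational, quadratic irrational, and all the rest. In none of them is the error $O(1/\lambda)$. For rational $C$ this follows from (\ref{rational}), and for irrational $C$ from the unbounded support of the law (\ref{limit}).

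For irrational $C$, formula (\ref{limit}) shows that the typical error is nevertheless of order $1/\lambda$. Thus the Poisson fluctuations of the total count bring the binomial sawtooth down to the size of the smooth correction. What survives is erratic. For non-quadratic $C$ and large $R$, the error differs from $b/\lambda$ by more than $R\,\varphi(k)/(\sigma\lambda)$ for a fraction of about $0.103/R$ of all large $\lambda$. This coefficient is the same for the three intervals (\ref{events}). A tail of the Cauchy order, which \cite{Man} excluded for $\xi$ itself, therefore appears in the error of its confidence level. According to (\ref{strict}), the limit law distinguishes the quadratic irrationals from all other irrational asymmetries.

These are limit statements at fixed $C$. Our proof gives no rate of convergence in (\ref{limit}), and we have not treated background subtraction.

\section{Appendix}

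Let us prove (\ref{equi}). We use two published results.

{\em Ratner's theorem} \cite{Rat}. Let $u_T$ be an Ad-unipotent one-parameter subgroup of a connected Lie group, and let $z$ be a point in the quotient of the group by a lattice. Then there is a closed connected subgroup $H$ containing all $u_T$ such that $Hz$ is closed and carries an $H$-invariant probability measure. The orbit $u_Tz$, $0\le T\le T_0$, equidistributes with respect to this measure as $T_0\to\infty$.

{\em The Dani--Smillie theorem} \cite{DS}. In the quotient of $SL_2(\R)$ by a lattice, every nonperiodic horocycle orbit equidistributes with respect to the Haar measure.

Integration by parts shows that equidistribution for uniform $T$ implies the same for uniform $\lambda=T^2$.

We start with the linear parts $(h_TL_0,\,h_TJL_0)$. Since $\theta$ is irrational, neither $L_0$ nor $JL_0$ has a nonzero vertical vector. Both orbits are therefore nonperiodic, and each has the Haar measure as its limit.

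If $\theta$ is quadratic, then $JL_0=\Delta^{-1/2}h_r\gamma L_0$. Hence our pair is the value of (\ref{hecke}) at $g=h_T$. Since $\gamma L_0\supset\Delta L_0$, formula (\ref{hecke}) defines a continuous map on $G/\Gamma(\Delta)$. The Dani--Smillie theorem on this space gives the required limit.

If $\theta$ is not quadratic, we apply Ratner's theorem in $G\times G$. Each marginal of the limit is the Haar measure and is carried by one orbit of the corresponding projection of $H$. So the Lie algebra of $H$ projects onto both copies of $\mathfrak{sl}_2(\R)$. This algebra is simple, and hence the Lie algebra of $H$ is either the whole direct sum or the graph of an automorphism.

Suppose that it is a graph. The automorphism is conjugation by an element of $GL_2(\R)$. This element commutes with $h_T$, since $H$ contains $(h_T,h_T)$, and so it is a multiple of some $h_r$. Thus $H=\{(g,h_rgh_{-r})\}$. Put $K=h_{-r}J$. The stabilizer of $(L_0,JL_0)$ in $H$ is then identified with $\Gamma\cap K\Gamma K^{-1}$. It is a lattice in $G$, so it has finite index in $\Gamma$.

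In a basis of $L_0$, a subgroup of finite index in $\Gamma$ spans $M_2(\mathbb Q)$. Conjugation by $K$ therefore preserves $M_2(\mathbb Q)$, and by the Skolem--Noether theorem $K$ is a real multiple of a rational matrix. But $K$ is a reflection fixing the vertical axis. So $(1,\theta)$ is an eigenvector of a nonscalar rational matrix, and $\theta$ has degree at most two. This contradiction shows that $H=G\times G$, so that $L_+$ and $L_-$ are independent.

It remains to find the distribution of the shifts. They range over compact tori, so the laws of $(\Lambda_+(T),\Lambda_-(T))$ are tight. Let $\mu$ be any of their limit points. We first show that $\mu$ is invariant under $(V_s,V_s)$ for all $s$.

Let $\tau=1$. According to (\ref{orbit}), the change of $\lambda$ to $\lambda+2s/\kappa$ applies the map $V_sU_{T'-T}$ to both lattices, where $T'=\sqrt{\lambda+2s/\kappa}$. We have $T'-T\to0$, and the uniform law on $[1,\lambda_0]$ is asymptotically invariant under a fixed shift. This gives the invariance of $\mu$.

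Let $\tau=1/2$. Then (\ref{orbit}) is an orbit of $(U_T,U_T)$, and we apply Ratner's theorem in $(G\ltimes\R^2)^2$. Let $\mathfrak h$ be the Lie algebra of the resulting group $H$, and let $W=\mathfrak h\cap\R^4$ be its ideal of translations. As before, $\mathfrak h/W$ projects onto both copies of $\mathfrak{sl}_2(\R)$, so it is semisimple. By Whitehead's lemma its affine action on $\R^4/W$ has a fixed point. Thus $H$ preserves a coset of $W$ in $\R^4$. An orbit of $(U_T,U_T)$ in this coset has second derivative $(0,-\kappa,0,-\kappa)$, and this vector must lie in $W$. Hence $H$ contains $(V_s,V_s)$, and $\mu$ is again invariant.

In both cases the conditional law of $(w_+,w_-)$, given $(L_+,L_-)$, is invariant under the linear flow in the direction $(0,1,0,1)$ on a four-dimensional torus. Its Fourier coefficient at $(m,m')\in L_+^*\times L_-^*$ must vanish unless
\begin{equation}
m_2+m'_2=0 .
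\label{res}
\end{equation}
For independent Haar lattices, (\ref{res}) almost surely has no nonzero solution. In the quadratic case, (\ref{dual}) gives $m'_2=\Delta^{-1/2}m''_2$ with $m''\in L_+^*$, and (\ref{res}) says that $m+\Delta^{-1/2}m''$ is horizontal. Since $\sqrt\Delta$ is irrational, this vector is nonzero unless $m=m''=0$. For fixed integer coordinates of $m$ and $m''$ it is the image of a fixed nonzero vector under the inverse transpose of $g$. It is therefore horizontal with probability zero, and there are only countably many choices of coordinates.

Thus all nontrivial Fourier coefficients vanish almost surely, and the shifts are independent and uniform. This determines $\mu$ uniquely and proves (\ref{equi}).

\end{document}
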